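# STRONG APPROXIMATION FOR SET-INDEXED PARTIAL SUMS: WHEN IS THE ERROR GOVERNED BY THE PERIMETER?

Claude

*Autonomous unpublished manuscript*

Let $F$ be a law on $\mathbb R$ with mean 0 and variance 1. We ask when an i.i.d. array on $\mathbb Z^d$ with law $F$ can be coupled with a standard normal array so that, for every finite set $A$, the difference of the two sums over $A$ has variance at most a constant times the perimeter of $A$.

This is possible if and only if $\int |x|^{2+2/d}(\log(e+|x|))^{-1/d}\,dF<\infty$ and, when $d=1$, the third moment of $F$ vanishes. The condition remains necessary if one only asks that the errors, divided by the square root of the perimeter, be tight. For $d\ge2$ and every non-Gaussian $F$ with a moment of order greater than 2, we find the exact order of the best ratio of variance to perimeter over the subsets of a large cube. In contrast, when $d=1$, the condition $\int x^2\log(e+|x|)\,dF<\infty$ is enough to make the errors on single intervals tight.

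*Key words and phrases.* Set-indexed process, invariance principle, KMT construction, perimeter, stationary coupling, moment condition.

## 1. Introduction.

*Definitions and notation.* Throughout, $d\geq1$ and $F$ is a law on $\mathbb R$ with mean 0 and variance 1. The standard normal law is $\gamma$, its density is $\varphi$, and $Lx=\log(\max(x,e))$.

A *coupling* is a pair of arrays $(X_i)_{i\in\mathbb Z^d}$, $(Y_i)_{i\in\mathbb Z^d}$ on one probability space, the first i.i.d. with law $F$ and the second i.i.d. with law $\gamma$. It is *stationary* if the joint law is translation invariant. We put $D=X-Y$.

NOTATION. For an array $u$ and a bounded set $A$, let $u[A]=\sum_{i\in A\cap\mathbb Z^d}u_i$. The *perimeter* $s(A)$ of a finite set $A\subset\mathbb Z^d$ is the number of nearest-neighbour bonds with exactly one end in $A$. When $d=1$, it is twice the number of components of $A$. We write $(\cdot|\cdot)$ for the inner product of $\ell^2$, $W_2$ for the quadratic Wasserstein distance and $H$ for relative entropy. Positive constants $C,c$ may change from line to line. They never depend on the sets or scales under consideration.

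Theorem 3 of Massart (1989) shows that, in the construction of Komlós, Major and Tusnády (KMT), the error on a union of $\chi$ intervals of $[1,n]$ grows like $\sqrt\chi$, up to powers of $Ln$. Massart remarks that this is how independent errors on the separate intervals would behave, and his multivariate theorems rest on it. Truly independent errors with bounded variances would give the following property, in which $n$ no longer appears.

DEFINITION 1. A coupling obeys the *perimeter law* if, for some $C$,
$$E\,D[A]^2\le C\,s(A)\qquad\text{for every finite }A\subset\mathbb Z^d.\tag{1.1}$$

Our question is: for which $F$ does such a coupling exist?

*Some bibliography.*

1.1. *The line.* KMT (1975, 1976) obtain $D[\,]0,n]\,]=O(Ln)$ a.s. under an exponential moment. Under a moment of order $r>2$, the rate is $o(n^{1/r})$ [see also Major (1976)].

1.2. *Set-indexed sums.* Let $d\ge2$ and let $\mathscr S$ be a Vapnik–Červonenkis class in $[0,1]^d$ satisfying the uniform Minkowski condition. Under an exponential moment, Massart (1989) bounds $\sup_{S\in\mathscr S}|D[\nu S]|$ by $O(\nu^{(d-1)/2}(L\nu)^{3/2})$. Under a moment of order $r>2$, Rio (1993) obtains $O(\nu^{(d-1)/2}\vee\nu^{d/r})$ up to a power of $L\nu$; see also Rio (1997). In these results the surface order is reached at $r=2+2/(d-1)$.

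Rio (1993, 1994) runs the KMT scheme on dyadic boxes and bounds Haar coefficients by the perimeter; see also Koltchinskii (1994). For $d\geq2$ and regular laws with light tails, (1.1) is implicit in this method.

1.3. *Lower bounds.* The Fourier method of Beck (1985) shows that the order $\nu^{(d-1)/2}$ cannot be improved for Euclidean balls [see Rio (1993)]. For a single sum, the third moment limits the rate of normal approximation in Wasserstein distance [Rio (2011)]. Large summands enter the entropic central limit theorem at the scale $\sqrt{nLn}$ [Bobkov, Chistyakov and Götze (2013)].

We know of no earlier necessary and sufficient condition for (1.1).

*Statement of results.*

THEOREM 1 (The perimeter law). *The following are equivalent.*

(a) *For some coupling, the variables $D[A]/\sqrt{s(A)}$, with $A$ finite and nonempty, form a tight family.*

(b) *For some coupling and some $C$, $E\,D[B]^2\le Cr^{d-1}$ for every Euclidean ball $B$ of radius $r\ge1$.*

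(c) *Some stationary coupling obeys the perimeter law.*

(d) *We have*
$$\int\frac{|x|^{2+2/d}}{(L|x|)^{1/d}}\,dF(x)<\infty,\qquad\text{and moreover }\int x^3\,dF(x)=0\ \text{ if }d=1 .$$

The next theorem measures the loss when the first integral diverges. Put
$$\Psi(\nu)=\int x^2\min\Big(\nu,\Big(\frac{x^2}{L|x|}\Big)^{1/d}\Big)\,dF(x).$$
Let $q=2$ if $d\ge2$ and $q=3$ if $d=1$. We shall use the assumption

(H) $F$ has a finite absolute moment of order $q+\eta$ for some $\eta\in\,]0,1]$, and its moments of order at most $q$ are those of $\gamma$.

For $d\ge2$, (H) only asks for some moment beyond the second.

THEOREM 2 (Exact order of the mean-square error).

(i) *Under* (H), *there is a stationary coupling such that, for every integer $\nu\geq1$ and every $A\subset\{1,\dots,\nu\}^d$,*
$$E\,D[A]^2\le C\,\Psi(\nu)\,s(A).$$

(ii) *If $F\ne\gamma$, there is $c=c(F,d)>0$ such that, for every coupling and every $\nu\geq1$, some Euclidean ball $B$ satisfies*
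$$E\,D\big[B\cap[1,\nu]^d\big]^2\ge c\,\Psi(\nu)\,\nu^{d-1}.$$

The lattice sets in (ii) have perimeter at most $2d\nu^{d-1}$, so the two bounds match.

COMMENTS. No smoothness of $F$ is assumed. The bounds hold for all sets under one coupling, but they are bounds set by set: unlike those of 1.2, they do not control a supremum inside the probability.

For a class $\mathscr S$ with the uniform Minkowski condition, the lattice sets defined by $\nu S$ have perimeter $O(\nu^{d-1})$ [Massart (1989), Section 5]. Under (H), each normalized sum is therefore approximated in $L^2$ at rate $(\Psi(\nu)/\nu)^{1/2}$, whatever the entropy of $\mathscr S$.

The form of (d) has a simple explanation. A normal array can imitate an isolated value $x$ often enough only by spreading it over about $x^2/L|x|$ sites. That value then disturbs $D[A]$ whenever it lies within distance $(x^2/L|x|)^{1/d}$ of the boundary of $A$.

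EXAMPLE. Let $d\ge2$ and $F(|x|>t)\asymp t^{-r}$. Then $\Psi(\nu)$ is of order

- $1$, if $r>2+2/d$;
- $(L\nu)^{1-1/d}$, if $r=2+2/d$;
- $\nu(\nu^dL\nu)^{1-r/2}$, if $2<r<2+2/d$.

On the line, Theorem 1 shows that simple random walk admits the perimeter law, while the centered Poisson law, which Massart uses for empirical processes, does not even satisfy (a). This failure comes from sets with many components, as our last result shows.

THEOREM 3 (Single intervals). *If $d=1$ and $\int x^2L|x|\,dF(x)<\infty$, there is a stationary coupling for which the variables $D[I]$, with $I$ a finite interval, form a tight family.*

Section 2 contains two lemmas. Section 3 gives a site-by-site construction on the line and proves Theorem 3. Theorem 2(i) is proved in Section 4, and the remaining statements in Section 5.

## 2. Averaging and conditional quantile transforms.

LEMMA 1. *For infinitely many integers $N$, let there be given a coupling and an event $G_N$ of probability at least $1/2$. Let $\pi_N$ be the law of $(X,Y)$, conditioned on $G_N$ and shifted by an independent uniform point of $\{1,\dots,N\}^d$. Then $(\pi_N)$ is tight, and each weak limit point is the law of a stationary coupling.*

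PROOF. The two marginals of $\pi_N$ are bounded by $2F^{\otimes\mathbb Z^d}$ and $2\gamma^{\otimes\mathbb Z^d}$. This gives tightness, and the bounds pass to the limit. A unit shift changes $\pi_N$ by $O(1/N)$ in total variation, so every limit is invariant. Finally, an invariant probability that is absolutely continuous with respect to an ergodic one is equal to it. □

We call the case where $G_N$ is the whole space *averaging*. Suppose that an upper bound on $ED[A]^2$, or on $\Pr(|D[A]|>x)$, holds in the $N$th coupling up to $o(1)$, uniformly over the translates of $A$ inside $[1,N]^d$. By the portmanteau theorem it holds in the limit. A coupling defined only on the cube is first completed by independent variables.

Let $\xi_1,\xi_2$ be independent centered variables with unit variance and laws $\mu_1,\mu_2$. Put
$$U=(\xi_1+\xi_2)/\sqrt2,\qquad \tilde U=(\xi_1-\xi_2)/\sqrt2.$$
The *conditional quantile transform* $\zeta$ of $\tilde U$ given $U$ is obtained by coupling the conditional law of $\tilde U$ monotonically with $\gamma$. An independent uniform variable is used to split atoms. Then $\zeta$ is standard normal and independent of $U$, and it minimizes $E(\zeta-\tilde U)^2$ among such variables. Moreover, $\tilde U$ is a function of $(U,\zeta)$.

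LEMMA 2. *Suppose that $\mu_j=a_j\mu_j'+\rho_j$, where $a_j>0$, $\mu'_j$ is a probability law and $\rho_j$ is a nonnegative measure. Then*
$$E(\zeta-\tilde U)^2\le\sum_{j=1}^2\Big(2H(\mu_j'|\gamma)+\int(2+x^2)\,d\rho_j\Big).$$

PROOF. Assume first that $\rho_1=\rho_2=0$. Apply the inequality $W_2^2(\mu,\gamma)\le2H(\mu|\gamma)$ of Talagrand (1996) conditionally on $U$. By the chain rule, $E(\zeta-\tilde U)^2$ is at most twice the entropy of $(U,\tilde U)$ relative to $\gamma\otimes\gamma$. By rotation invariance, this entropy is $H(\mu_1|\gamma)+H(\mu_2|\gamma)$.

In general, let $G_j$ be the event that $\xi_j$ is drawn from $\mu_j'$. On $G_1\cap G_2$ use the transform for $(\mu_1',\mu_2')$, and elsewhere use an independent normal variable. This competitor is standard normal and independent of $U$. Its cost outside $G_1\cap G_2$ is at most $\sum_jE[1+\xi_1^2+\xi_2^2;G_j^c]=\sum_j\int(2+x^2)\,d\rho_j$. □

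We shall bound $H(\mu|\gamma)$ by $\chi^2(\mu|\gamma)=\int(d\mu/d\gamma-1)^2\,d\gamma$.

*Plan of the construction.* Applied directly to $F$, the dyadic scheme meets two obstacles. For a lattice law it makes a rounding error at every scale, and on the line these errors accumulate. For an irregular law, the exact value of a sum may reveal a large summand, which can then no longer be hidden in the Gaussian tail.

Both obstacles disappear if $F$ has a Gaussian component. We therefore begin by exchanging a bounded part of a convolution power of $F$ for $\gamma$. Section 3 does this at a cost proportional to the perimeter.

## 3. A site-by-site construction on the line.

We replace the variables one at a time, as in Lindeberg's method. Each replacement is absorbed by a small modification of the normal variables already produced. To add up the modifications, we split them into a forward and a backward martingale, in the spirit of Lyons and Zheng (1988).

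PROPOSITION 1. *Let $d=1$. If $F$ has compact support and the same first four moments as $\gamma$, then some stationary coupling obeys the perimeter law.*

PROOF. Start with i.i.d. variables $X_1,X_2,\dots$ of law $F$ and an independent standard normal array $Y^0=(Y^0_j)_{j\le0}$. Step $i$ takes as input the array $W=(W_j)_{j\le i}$ given by $W_i=X_i$ and $W_j=Y_j^{i-1}$ for $j<i$. Using fresh auxiliary variables, it returns a standard normal array $Y^i=(Y^i_j)_{j\le i}$.

*Description of one step.* We omit the index $i$ when possible. Put $I_k=\,]i-2^k,i]$ and $U_k=W[I_k]$ for $k\ge0$. For $k\ge1$, put
$$h_k=2^{-k/2}\big(\mathbb 1_{I_{k-1}}-\mathbb 1_{I_k\setminus I_{k-1}}\big),\qquad\tilde U_k=(W|h_k).$$
Let $W^\circ$ be obtained from $W$ by subtracting the mean on each block $I_k\setminus I_{k-1}$, with $W_i^\circ=0$. The blocks are Gaussian, so $W^\circ$ is independent of $(U_k)_{k\ge0}$.

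The $h_k$ form an orthonormal basis of the square-summable sequences on $]-\infty,i]$ that are constant on each block. Hence $W=W^\circ+\sum_k\tilde U_kh_k$, coordinatewise in $L^2$.

Let $\zeta_k$ be the conditional quantile transform of $\tilde U_k$ given $U_k$, and let $\Delta_k=\zeta_k-\tilde U_k$. Consider
$$\mathscr H_k=\sigma\big(W^\circ,(U_l)_{l\ge k},(\zeta_l)_{l>k}\big).$$
Its generators are functions of $U_k$ and of variables independent of $(U_k,\zeta_k)$. Thus $\zeta_k$ is independent of $\mathscr H_k$. The $\mathscr H_k$ decrease and $\zeta_k$ is $\mathscr H_{k-1}$-measurable, so
$$\zeta_1,\dots,\zeta_k\text{ and }\mathscr H_k\text{ are independent.}\tag{3.1}$$

Take further independent standard normal variables $\zeta'_k$ and Bernoulli variables $\beta_k$ with mean $p_k=2^{-5k/2}$. Define
$$Y^i=W^\circ+\sum_{k\ge1}\big((1-\beta_k)\zeta_k+\beta_k\zeta_k'\big)h_k .$$
By (3.1), this is a standard normal array.

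*Size of $\Delta_k$.* For $k\ge2$, the variable $2^{-(k-1)/2}U_{k-1}$ is distributed as $\sqrt tX_1+\sqrt{1-t}\,Z$, where $t=2^{1-k}$ and $Z$ is an independent standard normal variable. Its $\chi^2$ distance to $\gamma$ is
$$\sum_{j\ge5}t^j\,\frac{(E\,\mathrm{He}_j(X_1))^2}{j!},$$
where the $\mathrm{He}_j$ are the Hermite polynomials. The series converges at $t=1/2$, because the density with respect to $\gamma$ is then bounded. It is therefore $O(t^5)$, and Lemma 2 gives
$$E\Delta_k^2\le C2^{-5k},\qquad k\ge1,\tag{3.2}$$
the case $k=1$ being trivial.

*Centering.* The two halves of $I_k$ are not exchangeable, so $\Delta_k$ need not be centered given $U_k$. Put $g_0=0$ and $g_k=E(W_i-W_{i-1}\mid U_k)$. The normal entries in $I_k$ are exchangeable, whence
$$E(\Delta_k|U_k)=-E(\tilde U_k|U_k)=-2^{-k/2}g_k.$$
In particular, $\|g_k\|_2\le C2^{-2k}$. Also $E(g_{k-1}|U_k)=g_k$ for $k\ge2$.

Fix $A\subset\{1,\dots,N\}$, and put $b_k=(\mathbb 1_A|h_k)$ and
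$$a_k=\sum_{l=1}^k2^{-l/2}b_l=\mathbb 1_A(i)-2^{-k}|A\cap I_k|,\qquad T_k=b_k\Delta_k+a_kg_k-a_{k-1}g_{k-1}.$$
Then $|b_k|\le2^{k/2}$, $|a_k|\le1$ and $\sum_kT_k=\sum_kb_k\Delta_k$. The variable $T_k$ is a function of $(U_k,\zeta_k)$, and
$$E(T_k|U_k)=0,\qquad ET_k^2\le C2^{-4k}.\tag{3.3}$$
Both $b_k$ and $T_k$ vanish if $\mathbb 1_A$ is constant on $I_k$.

*Summation over the steps.* Step $i$ changes the sum over $A$ by
$$\sum_k\big(T_k+b_k\beta_k(\zeta_k'-\zeta_k)\big)=\sum_k(T'_{i,k}+T''_{i,k}),$$
where
$$T'_{i,k}=(1-\beta_k/p_k)T_k+b_k\beta_k\zeta_k',\qquad T''_{i,k}=\beta_k(T_k/p_k-b_k\zeta_k).$$
Each of these has second moment at most $C(2^{-4k}/p_k+2^kp_k)\le C2^{-3k/2}$.

Fix $k$. The variables $(T'_{i,k})_{i\geq1}$ are orthogonal, because the pair $(\beta_k,\zeta_k')$ of step $i$ is independent of $T_k$ and of all earlier steps.

The variables $(T''_{i,k})_{i\ge1}$ are orthogonal too. Indeed, on $\{\beta_k=1\}$ the output $Y^i$ is a function of $W^\circ$, $(\zeta_l)_{l\ne k}$ and $(\beta_l,\zeta_l')_{l\geq1}$. By (3.1), $\zeta_k$ is independent of these variables and $U_k$ taken together. Hence (3.3) gives $E(T''_{i,k}|Y^i)=0$. All later steps depend only on $Y^i$ and on fresh variables, which proves the orthogonality.

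At most $2^ks(A)$ values of $i$ make $\mathbb 1_A$ nonconstant on $]i-2^k,i]$. Consequently,
$$\big\|Y^N[A]-X[A]\big\|_2\le C\sum_{k\ge1}\big(2^ks(A)\,2^{-3k/2}\big)^{1/2}\le C\sqrt{s(A)},$$
with $C$ independent of $N$. Averaging completes the proof. □

A different elementary step in the same scheme gives Theorem 3.

PROOF OF THEOREM 3. Let $(Z_r)_{r\ge0}$ and $(Z_r')_{r\ge0}$ be random walks with standard normal steps and initial laws $F$ and $\gamma$. Let $v_r$ be the total variation distance between the laws of $Z_r$ and $Z_r'$. Taylor's formula in $L^1(\mathbb R)$ gives
$$\|\varphi(\cdot-a)-\varphi+a\varphi'-a^2\varphi''/2\|_1\le C\min(a^2,|a|^3).$$
Since $F$ and $\gamma$ have the same first two moments, we get for $r\ge1$
$$v_r\le C\int\min(x^2r^{-1},|x|^3r^{-3/2})\,d(F+\gamma).$$
The assumption on $F$ now gives $\sum_rv_r<\infty$.

The two walks are Markov chains with the same kernel. By the maximal coupling theorem [Goldstein (1979)], they can be coupled so that $\Pr(Z_r\ne Z_r')=v_r$ for every $r$.

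At step $i$, set $Z_r=W_i+\dots+W_{i-r}$. Sample $(Z_r')$ from its conditional law in this coupling, and define $Y^i$ by $Z'_r=Y^i_i+\dots+Y^i_{i-r}$. For $t<i$, let $J_i(t)=Z'_{i-t-1}-Z_{i-t-1}$, and put $J(t)=\sum_{t<i\le N}J_i(t)$. For $I=\,]a,b]\subset\,]0,N]$, we have
$$Y^N[I]-X[I]=J(a)-J(b).$$
Moreover, for every integer $R$ and every $x>0$,
$$\Pr(|J(t)|>x)\le\sum_{r\ge R}v_r+\frac2x\sum_{r<R}\sqrt{r+1}.$$
This bound does not depend on $t$ or $N$, and averaging completes the proof. □

## 4. Strong approximation in $\mathbb Z^d$.

We first treat laws with a Gaussian component. Let $\delta_n$ be the quantity $E(\zeta-\tilde U)^2$ of Lemma 2 when $\mu_1=\mu_2$ is the law of a normalized sum of $n$ independent variables with law $F$. Under (H), put $\alpha=\eta/42$ and
$$u_n=\alpha\sqrt{nLn},\qquad\Lambda_n=n^{1-q/2}\int|x|^q\min(1,|x|/\sqrt n)\,dF.$$
Note that
$$c/n\le\Lambda_n\le Cn^{1-(q+\eta)/2}.\tag{4.1}$$

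LEMMA 3. *If $F=(\gamma+F_2)/2$ for some probability law $F_2$, and $F$ satisfies* (H), *then*
$$\delta_n\le C\int_{|x|>u_n}x^2\,dF+Cn^{\eta/3}\Lambda_n^2 .$$

PROOF. We use Cramér's method after truncation. We may assume that $n$ is large, so that $u_n\ge\sqrt n$. Put $\tau=3\sqrt{\log n}$ and $\varepsilon_n=n^{\eta/6}\Lambda_n$. By (4.1), $c/n\le\varepsilon_n\to0$.

Call a summand *normal* if it is drawn from the component $\gamma$, and let $S$ be the normalized sum. Let $\Gamma$ be the event that at least $n/4$ summands are normal and that all the others are at most $u_n$ in absolute value. On $\Gamma$, the variable $S$ has a continuous subprobability density $f$. Put
$$\hat f(z)=E[e^{zS};\Gamma],\qquad M(z)=\tfrac12e^{z^2/2n}+\tfrac12\int_{|y|\le u_n}e^{zy/\sqrt n}\,dF_2(y).$$

Let $z=x+\mathrm it$ with $|x|\le2\tau$ and $|t|\le\log n$. Write $w=zy/\sqrt n$, and let $P_q$ be the Taylor polynomial of degree $q$ of the exponential. By (H), $\int P_q(w)\,dF_2=1+z^2/2n$. For $|y|\le u_n$ we have $|\mathrm{Re}\,w|\le6\alpha\log n$, so
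$$|e^w-P_q(w)|\le Cn^{6\alpha}|w|^q\min(1,|w|).$$
For $|y|>u_n$ we have $|P_q(w)|\le C(1+|z|)^q|y/\sqrt n|^q$. Together with (4.1), these bounds give
$$|M(z)-e^{z^2/2n}|\le C(\log n)^4n^{6\alpha}\Lambda_n/n.$$
Since $6\alpha<\eta/6$, it follows that
$$M(z)^n=e^{z^2/2}(1+O(\varepsilon_n)).\tag{4.2}$$

Now let $|x|\le\tau$ and $t\in\mathbb R$. The probability that fewer than $n/4$ summands are normal is at most $e^{-n/8}$. By the Cauchy–Schwarz inequality,
$$|\hat f(z)-M(z)^n|\le M(2x)^{n/2}e^{-n/16}\le Ce^{-cn}.$$
Conditioning on which summands are normal also gives
$$|\hat f(x+\mathrm it)|\le e^{-t^2/8}\hat f(x)\le Ce^{x^2/2-t^2/8}.$$
In the inversion formula
$$f(x)=\frac1{2\pi}\int e^{-x(x+\mathrm it)}\hat f(x+\mathrm it)\,dt,$$
use (4.2) and the first of these bounds for $|t|\le\log n$, and the second elsewhere. We obtain
$$f(x)=\varphi(x)(1+O(\varepsilon_n))\qquad\text{for }|x|\le\tau.\tag{4.3}$$
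Furthermore,
$$\int_{|x|>\tau}(1+x^2)f(x)\,dx\le(1+\tau^2)e^{-\tau^2}\big(\hat f(\tau)+\hat f(-\tau)\big)\le Cn^{-4}.$$

Apply Lemma 2 with $a_j\mu_j'=f\mathbb 1_{[-\tau,\tau]}\,dx$. By (4.3), $\chi^2(\mu_j'|\gamma)\le C\varepsilon_n^2$. It remains to bound $E[1+S^2;\Gamma^c]$.

Both components of $F$ are centered with unit variance. So the event that too few summands are normal contributes at most $2e^{-n/8}$. The event that some summand exceeds $u_n$ in absolute value contributes at most
$$n\int_{|x|>u_n}(2+x^2/n)\,dF\le3\int_{|x|>u_n}x^2\,dF.$$
This proves the lemma. □

PROOF OF THEOREM 2(i).

*The case where $F=(\gamma+F_2)/2$.* We use the KMT scheme on dyadic boxes, as in Rio (1993). Halve the cube $\{1,\dots,2^N\}^d$ repeatedly, taking the coordinate directions in cyclic order, until single sites are reached. For a box $I$ with halves $I'$ and $I''$, put
$$h_I=|I|^{-1/2}(\mathbb 1_{I'}-\mathbb 1_{I''}).$$
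Together with the normalized constant $h_0$, these vectors form an orthonormal basis.

Let $\zeta_I$ be the conditional quantile transform of $(X|h_I)$ given $X[I]$, and list the boxes by decreasing size. The variables attached to boxes earlier than $I$ depend on $(X_i)_{i\in I}$ only through $X[I]$. Hence the $\zeta_I$ are independent and standard normal. Since $I'$ and $I''$ are exchangeable, the variables $\zeta_I-(X|h_I)$ are martingale differences, and they are also orthogonal to $(X|h_0)$.

Set $Y=\zeta_0h_0+\sum_I\zeta_Ih_I$, with $\zeta_0$ an independent standard normal variable. For $A$ in the cube,
$$ED[A]^2=2|A|^22^{-Nd}+\sum_I(\mathbb 1_A|h_I)^2\,\delta_{|I|/2}.\tag{4.4}$$

Let $|I|=2n$. Then $I''=I'+me$, where $e$ is a coordinate vector and $m\le Cn^{1/d}$. The sum
$$\sum_{i\in I'}|\mathbb 1_A(i)-\mathbb 1_A(i+me)|$$
is at most $n$. It is also at most $m$ times the number of boundary bonds of $A$ inside $I$. Multiplying the two bounds gives
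$$\sum_{|I|=2n}(\mathbb 1_A|h_I)^2\le Cn^{1/d}s(A).$$
If $A$ lies in a cube of side $\nu$, the left side is also at most $|A|^2/n\le\nu^{d+1}s(A)/n$, because $|A|\le\nu s(A)$.

Put $\omega_n=\min(n^{1/d},\nu^{d+1}/n)$, so that $\omega_n\le\nu$. After averaging, it suffices to prove that $\sum_n\omega_n\delta_n\le C\Psi(\nu)$, where $n$ runs over the powers of 2. Since $\Psi(\nu)\ge\Psi(1)>0$, additive constants are harmless.

The inequality $u_n<|x|$ implies $n\le Cx^2/L|x|$. Hence
$$\sum_n\omega_n\mathbb 1_{\{u_n<|x|\}}\le C\min\big(\nu,(x^2/L|x|)^{1/d}\big),$$
which handles the first term of Lemma 3.

If $d=1$, the second term contributes at most $C\sum_nn^{-2\eta/3}$, by (4.1). If $d\ge2$, the Cauchy–Schwarz inequality gives
$$\Lambda_n^2\le C\int|x|^{2-\eta}\min(1,x^2/n)\,dF.$$
As $1/d+\eta/3<1$, we have for $|x|\ge1$
$$\sum_n\omega_nn^{\eta/3}\min(1,x^2/n)\le C|x|^{2\eta/3}\min(\nu,|x|^{2/d}),$$
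and this sum is bounded for $|x|\le1$. Since $|x|^{-\eta/3}\le C(L|x|)^{-1/d}$ for $|x|\geq1$, the contribution is again at most $C\Psi(\nu)$.

*The general case.* Let $\bar F$ be the law of the normalized sum over a cube of side $m$. We claim that, for a suitable $m$,
$$\bar F=(F_1+F_2)/2,\tag{4.5}$$
where $F_1$ satisfies the assumptions of Proposition 1 and $F_2$ is a probability law.

Let $\rho$ be a measure on $[-K,K]$ whose matrix $(\int x^{a+b}\,d\rho)_{0\le a,b\le4}$ is invertible. There is a unique polynomial $Q_\rho$ of degree at most 4 such that $Q_\rho\,\rho$ and $\gamma$ have the same moments of orders $0,\dots,4$. It depends continuously on the moments of $\rho$.

If $\rho$ is the restriction of $\gamma$, the coefficients of $Q_\rho-1$ are $O(e^{-K^2/4})$. Fix $K$ so large that $|Q_\rho-1|<1/2$ on $[-K,K]$. By the central limit theorem, the same inequality holds when $\rho$ is the restriction of $\bar F$ and $m$ is large. Then $F_1=Q_\rho\,\rho$ gives (4.5).

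Put $F^*=(\gamma+F_2)/2$, which satisfies (H). The integrand $\psi_\nu(x)$ of $\Psi(\nu)$ increases with $|x|$, and $\psi_\nu(ax)\le a^4\psi_\nu(x)$ for $a\ge1$. Therefore $\int\psi_\nu\,dF^*\le C\Psi(\nu)$. The first case provides a coupling $(X^*,\bar Y)$ for $F^*$ with the desired bound.

We next couple an array $\bar X$ of law $\bar F$ with $X^*$, by the mixture device of KMT (1976) and Massart (1989). Give each site the label 1 or 2 by a fair coin. At sites labelled 2, let $\bar X_i=X_i^*$ be independent variables with law $F_2$. On each line parallel to the first axis, place an independent copy of the coupling of Proposition 1 for $F_1$ on the sites labelled 1, taken in their natural order.

Given the labels, the lines contribute independent centered errors. Deleting the sites labelled 2 from a line does not increase the number of components of a set. Hence
$$E(\bar X[A]-X^*[A])^2\le Cs(A).$$
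Glue the two couplings along $X^*$ [Berkes and Philipp (1979), Lemma A1]. The pair $(\bar X,\bar Y)$ satisfies the desired bound for every set contained in a cube of side $\nu$.

Finally, index $(\bar X,\bar Y)$ by the cubes of side $m$ in a tiling of $\mathbb Z^d$. Sample $X$ and $Y$ in each cube from their conditional laws given the normalized sums. Let $A'$ be the set of cubes contained in $A$, and let $A''$ be the remainder of $A$. Then $s(A')\le2d\,s(A)$, $|A''|\le m^ds(A)$ and
$$D[A]=m^{d/2}(\bar X-\bar Y)[A']+D[A''].$$
Since $ED[A'']^2\le4|A''|$, the bound holds for $F$. Averaging makes the coupling stationary. □

## 5. Lower bounds and necessary conditions.

Let $B(z,r)$ be the Euclidean ball with center $z$ and radius $r$. For an integer $R\ge1$, define
$$V(R)=\inf\ R^{-d}\int_R^{2R}\int_{[0,1]^d}E\,D[B(z,r)]^2\,dz\,dr,$$
where the infimum is over stationary couplings.

LEMMA 4. *We have $W_2^2(F,\gamma)\le CV(R)$ and $\Psi(R)\le C(1+V(R))$. If $V$ is bounded, then condition* (d) *of Theorem 1 holds.*

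PROOF. *A spectral bound.* Take a stationary coupling, and let $\sigma$ be the spectral measure of $D$ on $[-\pi,\pi]^d$. Then
$$ED[B(z,r)]^2=\int\Big|\sum_j\mathbb 1_{B(0,r)}(j-z)e^{\mathrm i\theta\cdot(j-z)}\Big|^2\sigma(d\theta).$$
By Jensen's inequality, the mean of this quantity over $z\in[0,1]^d$ is at least $\int|\hat{\mathbb 1}_{B(0,r)}|^2\,d\sigma$.

As in Beck (1985), we now average over the radius. The function $\theta\mapsto\int_1^2|\hat{\mathbb 1}_{B(0,r)}(\theta)|^2\,dr$ is continuous and positive. By the asymptotics of Bessel functions, it is of order $|\theta|^{-d-1}$ at infinity. Scaling gives
$$V(R)\ge c\inf\int(|\theta|+1/R)^{-d-1}\,\sigma(d\theta).\tag{5.1}$$
The mass of $\sigma$ is $ED_0^2\ge W_2^2(F,\gamma)$, which proves the first assertion.

For $\ell\in\{1,2,4,\dots\}$, put
$$w_j=e^{-|j|^2/\ell^2},\qquad v=\sum_jw_j^2\asymp\ell^d,\qquad P=(X|w),\qquad Q=(Y|w).$$
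Let $e_\ell$ be the squared $W_2$ distance between the laws of $P$ and $Q$. It does not depend on the coupling.

Poisson's summation formula gives $|\hat w(\theta)|\le C\ell^de^{-\ell^2|\theta|^2/4}$ on $[-\pi,\pi]^d$. Also $e_\ell\le\int|\hat w|^2\,d\sigma$, and
$$\sum_{\ell\le R}\ell^{d+1}e^{-\ell^2|\theta|^2/2}\le C(|\theta|+1/R)^{-d-1}.$$
Thus (5.1) yields
$$\sum_{\ell\le R}\ell^{1-d}e_\ell\le CV(R).\tag{5.2}$$

*The tails of $F$.* Put $u=2\sqrt{vL\ell}$. Then $E(|Q|-u)_+^2\le v\ell^{-2}$, so
$$E(|P|-u)_+^2\le2e_\ell+C\ell^{d-2}.\tag{5.3}$$
Consider the disjoint events
$$E_j=\{|w_jX_j|>4u\}\cap\{|w_kX_k|\le4u\text{ for all }k\ne j\}\cap\{|P-w_jX_j|\le u\}.$$
The last two conditions are independent of $X_j$. By Chebyshev's inequality, they hold together with probability at least $1/2$. On $E_j$ we have $|P|-u\ge|w_jX_j|/2$. Summing over $|j|\le\ell$ gives
$$E(|P|-u)_+^2\ge c\,\ell^d\int_{x^2>C\ell^dL\ell}x^2\,dF.$$
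With (5.2) and (5.3), this shows that
$$\int x^2\sum_{\ell\le R}\ell\,\mathbb 1_{\{C\ell^dL\ell<x^2\}}\,dF\le C(1+V(R)).$$
For $|x|$ larger than a constant, the inner sum is at least $c\min(R,(x^2/L|x|)^{1/d})$. This proves the second assertion. If $V$ is bounded, monotone convergence then gives the integrability condition in (d).

*The third moment.* Let $d=1$ and let $V$ be bounded. Then $\kappa=\int x^3\,dF$ exists, and $e_\ell\to0$ by (5.2). Expanding the characteristic function of $F$ to third order gives
$$E\sin(P/\sqrt v)=-e^{-1/2}\big(\kappa/6+o(1)\big)\,v^{-3/2}\sum_jw_j^3 .$$
Since $E\sin(Q/\sqrt v)=0$, the left side is at most $\sqrt{e_\ell/v}$ in absolute value. As $\sum_jw_j^3/v\to\sqrt{2/3}$, we conclude that $\kappa=0$. □

PROOF OF THEOREM 2(ii). Restrict the given coupling to $[1,\nu]^d$, tile $\mathbb Z^d$ with independent copies, and apply a uniform random shift modulo $\nu$. This gives a stationary coupling. A ball of radius at most $2\nu$ meets at most $5^d$ tiles, and their errors are independent and centered given the shift. Hence
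$$\nu^{d-1}V(\nu)\le5^d\max_BE\,D\big[B\cap[1,\nu]^d\big]^2.$$
If $F\ne\gamma$, the first two assertions of Lemma 4 give $V(\nu)\ge c\Psi(\nu)$. □

PROOF OF THEOREM 1. Condition (d) implies (H) and the boundedness of $\Psi$, so it implies (c) by Theorem 2(i). Clearly (c) implies (a) and (b). By averaging, (b) implies that $V$ is bounded, and Lemma 4 then gives (d).

It remains to show that (a) also forces $V$ to be bounded. We pass from tightness to second moments by random signs, as in the resonance theorems of Nikishin (1970). Choose $\lambda$ so that
$$\Pr\big(|D[A]|>\lambda\sqrt{s(A)}\big)\le2^{-d-1}/48\qquad\text{for every finite }A.$$

Fix $R$, take $N=5RM$, and partition $[1,N+1[^d$ into $M^d$ cubes of side $5R$. For each cube $a$, choose a sign $\epsilon_a$ and a ball $B_a$, with center uniform in $a$ and radius uniform in $[R,2R]$. All these choices are independent of each other and of $(X,Y)$.

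Balls whose cubes have indices of the same parity in every coordinate are disjoint. Grouping by parity and by sign, we write $\Sigma=\sum_a\epsilon_aD[B_a]$ as a signed sum of $2^{d+1}$ variables $D[A]$, each with $s(A)\le CM^dR^{d-1}$. Therefore
$$\Pr(\Sigma^2>C_1M^dR^{d-1})\le1/48,$$
where $C_1$ depends only on $d$ and $\lambda$.

Conditionally on everything but the signs, the Paley–Zygmund inequality gives $\Sigma^2\ge\frac12\sum_aD[B_a]^2$ with probability at least $1/12$. It follows that
$$\Pr\Big(M^{-d}\sum_aD[B_a]^2>2C_1R^{d-1}\Big)\le\frac14.\tag{5.4}$$

Since $D[B]^2\le2X[B]^2+2Y[B]^2$, there is $K=K(R)$ such that $E(D[B]^2-K)_+\le1$ for every coupling and every ball of radius at most $2R$. Define the bounded continuous function
$$h(X,Y)=\frac1R\int_R^{2R}\int_{[0,1]^d}\min\big(D[B(z,r)]^2,K\big)\,dz\,dr,$$
and let $h_N$ be the mean of its shifts by the points of $\{1,\dots,N\}^d$.

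Given $(X,Y)$, the variable $M^{-d}\sum_a\min(D[B_a]^2,K)$ has mean $h_N$ and variance at most $K^2M^{-d}$. By (5.4), the event
$$G_N=\{h_N\le2C_1R^{d-1}+1\}$$
has probability at least $1/2$ for large $M$. Lemma 1, applied to these events, gives a stationary coupling with $Eh\le2C_1R^{d-1}+1$. By the choice of $K$, we get $V(R)\le2C_1+2$.

This bound does not depend on $R$, and Lemma 4 gives (d). □
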